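\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}
\title{How Much Actuator Redundancy Does a Fault-Tolerant Control Barrier Function Need? Sharp Limits for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Redundant actuators are a standard safeguard in safety-critical systems. A Fault-Tolerant Control Barrier Function (FT-CBF) exploits them by asking for one input that is safe under every failure pattern. We ask how much redundancy is needed for such a function to exist, for continuous-time linear systems with measured state and unconstrained inputs. When the failure pattern may change arbitrarily, polynomial FT-CBFs approach the best decay rate of any controller, even one with instantaneous fault diagnosis. This rate can be negative although the system is controllable under every pattern, and then no bounded set with interior points can be kept invariant. We give a rank test that decides whether the rate is infinite, and a sharp bound on the rate lost by using quadratic FT-CBFs. Our main result concerns a plant with $n$ states and a cyclic state matrix, driven by $p$ actuators of which any $r\ge1$ may fail. If $r<p<n+r$ and the actuators are built to tolerance $\epsilon$, then the best rate that a design can guarantee has exact order $\epsilon^{-1/(\lceil n/(p-r)\rceil-1)}$ as $\epsilon\to0$. An unstable oscillator and a Boeing 747 lateral model illustrate the results.
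\end{abstract}

\section{Introduction}

Safety requires the state of a control system to stay in a prescribed region, and it should survive the loss of an actuator. Control Barrier Functions (CBFs) turn safety into a linear constraint on the input \cite{ames}. Zhang, Li, and Clark \cite{zlc} extend CBFs to actuator failures by writing one constraint per failure pattern and choosing an input that meets all of them. The resulting controller is \emph{passive}: it never diagnoses the failure. They assume \emph{actuator redundancy}, meaning controllability under every pattern, and show how to verify a given barrier function.

This leaves the question of whether a redundant system has such a barrier function at all. A set that is invariant under each pattern remains invariant when the pattern changes, as it does in the aircraft study of \cite{zlc}. An FT-CBF therefore protects against intermittent failures, whereas controllability examines one pattern at a time.

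In this paper, we determine what is needed to close that gap for continuous-time linear systems with measured state and unconstrained inputs. The central quantity is the \emph{safety margin} $\lambda^*$, the best exponential decay rate under arbitrarily changing failures. It is also the amount of instability that can be added to the plant before bounded safe sets are lost. Without failures, every controllable system has $\lambda^*=\infty$. We prove the following.
\begin{itemize}
\item Polynomial FT-CBFs exist at exactly the rates below $\lambda^*$, so diagnosis does not improve the margin. Redundancy does not imply $\lambda^*\ge0$, even in the plane. For $n$ independent actuators, single failures and irreducible coupling, $\lambda^*$ is a Perron root.
\item The gap between $\lambda^*$ and the best rate $\lambda_Q$ of a quadratic FT-CBF is bounded in terms of $\lambda_Q$ and the open-loop eigenvalues. The bound is attained in infinitely many dimensions. For nilpotent plants, the worst ratio $\lambda^*/\lambda_Q$ has exact order $n$.
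\item A Kalman-type rank test decides whether $\lambda^*=\infty$. If any $r\ge1$ actuators may fail, then actuators in general position pass the test exactly when there are at least $n+r$ of them.
\item For $r<p<n+r$ actuators built to tolerance $\epsilon$, the best guaranteed margin has order $\epsilon^{-1/(\nu-1)}$. Here $\nu$, assumed finite, is the least controllability index achievable with $p-r$ inputs. One linear passive feedback attains this order. The matching upper bound holds for every nominal design, every controller, and most perturbations.
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} sets up the model. Section \ref{sec:exist} characterizes the existence of FT-CBFs. Section \ref{sec:verify} derives the quadratic bound and the rank test. Section \ref{sec:tol} proves the tolerance law. Section \ref{sec:case} contains two examples, and Section \ref{sec:concl} lists open problems.

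\section{Related Work}\label{sec:related}

Passive designs against actuator failures go back to reliable control \cite{veillette,zhao}. The notion of redundancy in \cite{zlc} comes from \cite{zhao}, and the selection of few actuators with this property is studied in \cite{ballotta}. Actuators that produce uncontrolled inputs are treated in \cite{bouvier}. Recent work on CBFs gives feasibility conditions for affine barriers on linear systems \cite{mousavi} and topological obstructions to existence \cite{desa}. Our obstruction arises from the interplay of several failure patterns, each of which may be controllable.

Intermittent failures make the plant a switched system. Polyhedral functions and sums of even powers are universal control Lyapunov functions for uncertain linear systems \cite{bl95,bm99}. Gain-scheduled and robust state feedback are compared in \cite{bl00}, and memory is shown to be unnecessary in discrete time in \cite{memory}. Theorem \ref{thm:exist} adapts these ideas. We prove it because we need it for arbitrary nonanticipative policies with unbounded inputs. In discrete time, seminorm bounds on the optimal rate appear in \cite{hu}, and the accuracy of ellipsoidal norms for systems without inputs is analyzed in \cite{bnt}. Theorem \ref{thm:gap} is a continuous-time bound for control synthesis and depends on the drift only through its eigenvalues and $\lambda_Q$.

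The work closest to our rank test is that of Picchiotti, Alves Lima, and Girard \cite{picchiotti}. For discrete-time switched systems, they give geometric conditions for fixed-time stabilizability and prove that it is equivalent to arbitrarily fast stabilizability. Theorem \ref{thm:rank} is a continuous-time counterpart for actuator failures, in which knowledge of the mode makes no difference. Input counts that suffice for generic discrete-time stabilizability are given in \cite{haimovich}. Controllability does not give arbitrary rates by static linear feedback under persistently exciting gains \cite{chitour}, while arbitrary almost sure rates are possible for a class of randomly switched systems \cite{colonius}. Invariant-subspace conditions for Markov switching appear in \cite{goreac}. To our knowledge, the size of the optimal rate as a function of the number and accuracy of the actuators has not been determined before.

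\section{Preliminaries}\label{sec:prelim}

\subsection{System Model}

\noindent\textbf{Notations.} We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the Euclidean, spectral and Frobenius norms, and $s(M)$ for the largest real part of an eigenvalue of $M$. A \emph{body} is a compact convex set that is symmetric about the origin and has interior points. A \emph{form} is a homogeneous polynomial. A matrix $F$ is \emph{cyclic} if $(F,b)$ is controllable for some vector $b$.

We use the linear case of the failure model of \cite{zlc},
\begin{equation}\label{eq:sys}
\dot x_t=Fx_t+GL_{\sigma_t}u_t,\qquad x_t\in\R^n,\ u_t\in\R^p.
\end{equation}
The columns $g_1,\dots,g_p$ of $G$ are the actuators. The failure patterns $\cL=\{L_1,\dots,L_m\}$ are diagonal matrices with entry $0$ for a failed actuator and $1$ for a working one. The family of all patterns with at most $r$ failures is $\cL_r$. We set
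\[
G_j=GL_j,\qquad A_\lambda=F+\lambda I,\qquad \cZ=\bigcup_{j=1}^m\ker G_j^T .
\]
Thus $q\in\cZ$ when some pattern removes the input from the derivative of $q^Tx$.

\begin{definition}[Actuator Redundancy \cite{zlc,zhao}]
The system has $r$ actuator redundancy if $(F,GL)$ is controllable for every $L\in\cL_r$.
\end{definition}

A \emph{failure signal} $\sigma:[0,\infty)\to\{1,\dots,m\}$ is right-continuous with finitely many jumps on bounded intervals. A \emph{policy} assigns a locally integrable input to each pair $(x_0,\sigma)$. It must be nonanticipative: for fixed $x_0$, signals that agree on $[0,t)$ give inputs that agree almost everywhere on $[0,t)$. A policy may thus be nonlinear, have memory, and know the current failure without delay.

\begin{definition}[Safety Margin]
The margin $\lambda^*=\lambda^*(F,G)$ is the supremum of the $\lambda\in\R$ for which some policy and constant $c$ give $|x_t|\le ce^{-\lambda t}|x_0|$ for all $x_0$, $\sigma$ and $t\ge0$.
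\end{definition}

The substitution $(x_t,u_t)\mapsto e^{\lambda t}(x_t,u_t)$ replaces $F$ by $A_\lambda$. Hence
\begin{equation}\label{eq:shift}
\lambda^*(A_\lambda,G)=\lambda^*(F,G)-\lambda .
\end{equation}

\begin{definition}[FT-CBF]
Let $V$ be a convex positive definite form of degree $d$. Then $h=1-V$ is an \emph{FT-CBF of rate $\lambda$} if for each $x\ne0$ there is $u$ with
\begin{equation}\label{eq:cbf}
\nabla V(x)^T(Fx+G_ju)<-d\lambda V(x),\quad j=1,\dots,m.
\end{equation}
\end{definition}

For $\lambda>0$, inequality \eqref{eq:cbf} implies the constraints $\dot h\ge-\alpha(h)$ of \cite{zlc} for all patterns at once, with $\alpha(h)=d\lambda h$. We allow $\lambda\le0$ so that all margins can be treated together.

\subsection{Background and Preliminary Results}

A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative.

\begin{lemma}[Perron--Frobenius \cite{berman}]\label{lem:pf}
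Let $N$ be Metzler. Then $s(N)$ is an eigenvalue, with a positive eigenvector if $N$ is irreducible. It is nondecreasing in the entries of $N$ and is at least $s(N')$ for each principal submatrix $N'$. For every $\beta>s(N)$ there is $w>0$ with $Nw<\beta w$ entrywise.
\end{lemma}

\begin{lemma}[Brudnyi--Ganzburg \cite{bg}]\label{lem:bg}
Let $\cB\subset\R^\ell$ be compact and convex, and let $E\subseteq\cB$ have positive measure. Every polynomial $\pi$ of degree at most $n$ satisfies
\[
\sup_{\cB}|\pi|\le\left(\frac{4\ell\,\mathrm{vol}\,\cB}{\mathrm{vol}\,E}\right)^{n}\sup_E|\pi| .
\]
\end{lemma}

The next lemma is the usual argument behind Finsler's lemma \cite{boyd}. It shows that the constraints \eqref{eq:cbf} never conflict with one another.

\begin{lemma}\label{lem:finsler}
Let $V$ be a convex positive definite form of degree $d$. Then $1-V$ is an FT-CBF of rate $\lambda$ if and only if
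\begin{equation}\label{eq:blind}
\nabla V(x)^TA_\lambda x<0\quad\text{whenever }x\ne0,\ \nabla V(x)\in\cZ.
\end{equation}
In that case \eqref{eq:cbf} holds, for all large $\kappa$, with the passive feedback
\begin{equation}\label{eq:fb}
u(x)=-\kappa\,|x|^{2-d}\,G^T\nabla V(x),\qquad u(0)=0,
\end{equation}
which is globally Lipschitz, and linear if $d=2$.
\end{lemma}

\begin{proof}
By Euler's identity, \eqref{eq:cbf} reads $\nabla V^T(A_\lambda x+G_ju)<0$, which implies \eqref{eq:blind}. Conversely, since $L_j=L_jL_j^T$, the feedback \eqref{eq:fb} makes this expression equal to
$\nabla V^TA_\lambda x-\kappa|G_j^T\nabla V|^2$ on the unit sphere. By \eqref{eq:blind}, $\min_j|G_j^T\nabla V|$ is bounded away from zero on the compact subset of the sphere where $\nabla V^TA_\lambda x\ge0$. So every large $\kappa$ works on the sphere, and everywhere by homogeneity. The feedback is homogeneous of degree one and smooth off the origin, hence Lipschitz.
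\end{proof}

\section{Existence of FT-CBFs Under Actuator Failures}\label{sec:exist}

\noindent\textbf{Problem Statement:} Given $(F,G,\cL)$, find the rates at which an FT-CBF exists, and decide whether a more general controller could do better.

\subsection{Characterization by the Safety Margin}

Call a body $K$ \emph{$\lambda$-admissible} if, for every $q\in\cZ$, some maximizer $y$ of $q^Ty$ over $K$ satisfies $q^TA_\lambda y\le0$.

\begin{theorem}\label{thm:exist}
For $\lambda\in\R$ the following are equivalent.
\begin{enumerate}
\item $\lambda<\lambda^*$.
\item There is a $\lambda'$-admissible body for some $\lambda'>\lambda$.
\item There is an FT-CBF of rate $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1) implies 2).} Fix $\lambda'\in(\lambda,\lambda^*)$ and consider \eqref{eq:sys} with drift $A=A_{\lambda'}$. Let $K_0$ be the set of initial states from which some policy keeps $|x_t|\le1$ for all $\sigma$ and $t$. It is bounded and symmetric. It is convex because policies can be averaged, and it contains a ball because $\lambda'<\lambda^*$. So its closure $K$ is a body. Write $W(q)=\max_{y\in K}q^Ty$.

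Let $G_j^Tq=0$ and $\tau>0$. Choose $x_0\in K_0$ with $q^Tx_0\ge W(q)-\tau^2$, and run its policy with $\sigma\equiv j$. The policy also answers every continuation of this signal after time $t$, so $x_t\in K_0$ for all $t$. Moreover $\frac{d}{dt}q^Tx_t=q^TAx_t$. The average $y_\tau=\frac1\tau\int_0^\tau x_t\,dt$ therefore lies in $K$ and satisfies
\begin{align*}
q^Ty_\tau&\ge W(q)-\tau^2-\tau|A^Tq|,\\
q^TAy_\tau&=(q^Tx_\tau-q^Tx_0)/\tau\le\tau .
\end{align*}
Any limit point of $y_\tau$ as $\tau\to0$ is the required maximizer.

\emph{2) implies 3).} Let $K$ be $\lambda'$-admissible, with support function $W$, and suppose it contains the ball of radius $\rho>0$. We first enlarge $K$ so that \emph{all} maximizers have the required property. Let $\Gamma$ be the set of pairs $(q,y)$ with
\[
q\in\cZ,\ \ |q|=1,\ \ y\in K,\ \ q^Ty=W(q),\ \ q^TA_{\lambda'}y\le0 .
\]
It is compact and symmetric. For $\delta>0$, let $K'$ be the convex hull of $K\cup\{y+\delta q:(q,y)\in\Gamma\}$, which is a body.

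Fix a unit vector $q\in\cZ$. For $(q',y')\in\Gamma$ we have $q^T(y'+\delta q')\le W(q)+\delta$, with equality exactly when $q'=q$. Pairs with $q'=q$ exist by admissibility. Hence every maximizer $z$ of $q^Tz$ over $K'$ is a convex combination of points $y+\delta q$ with $(q,y)\in\Gamma$. It follows that
\begin{equation}\label{eq:allmax}
q^TA_\lambda z\le\delta\|A_{\lambda'}\|-(\lambda'-\lambda)\rho<0
\end{equation}
once $\delta$ is small.

Choose positive definite forms $V_i(x)=\sum_l(c_{il}^Tx)^{d_i}$, with $d_i$ even, whose unit sublevel sets converge to $K'$ in the Hausdorff metric. To obtain them, approximate $K'$ by a polytope $\{\max_l|c_{il}^Tx|\le1\}$ and take $d_i$ large. Suppose that every $V_i$ violates \eqref{eq:blind}, at a point $z_i$ with $V_i(z_i)=1$. Let $q_i\in\cZ$ be the normalized gradient there. By convexity, $z_i$ maximizes $q_i^Tz$ over $\{V_i\le1\}$. A limit point $(q,z)$ of $(q_i,z_i)$ then consists of a unit vector of $\cZ$ and a maximizer over $K'$ with $q^TA_\lambda z\ge0$. This contradicts \eqref{eq:allmax}, so Lemma \ref{lem:finsler} applies to some $V_i$.

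\emph{3) implies 1).} By compactness of the sphere, \eqref{eq:cbf} holds under \eqref{eq:fb} at some rate $\lambda'>\lambda$. Then $V(x_t)\le e^{-d\lambda't}V(x_0)$ for every $\sigma$, so $\lambda^*\ge\lambda'$.
\end{proof}

The sign of $\lambda^*$ therefore governs safety.

\begin{corollary}\label{cor:safe}
Let the safe region $\mathcal C$ be bounded, with the origin in its interior. If $\lambda^*>0$, there is an FT-CBF $h$ of positive rate with $\{h\ge0\}\subseteq\mathcal C$. If $\lambda^*<0$, the initial states from which some policy keeps $x_t\in\mathcal C$ for all $\sigma$ and $t$ lie in a proper subspace.
\end{corollary}

\begin{proof}
For the first claim, multiply the form $V$ from Theorem \ref{thm:exist} by a large constant. For the second, these states lie in a multiple of the convex symmetric set $K_0$ defined above with $\lambda'=0$. If $K_0$ spanned $\R^n$, it would contain a ball, and rescaling its policies would give $\lambda^*\ge0$.
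\end{proof}

The second claim does not depend on the class of barrier functions. When $\lambda^*<0$, no construction, including a high-order CBF, makes a bounded set with interior points invariant under all patterns.

\subsection{Obstructions}

We next bound $\lambda^*$ from above. The idea is to find groups of outputs with closed dynamics, such that each group can be cut off from the input by some failure.

\begin{definition}[Obstruction]
An obstruction is a finite list of matrices $C_a$ with $n$ columns, not all zero, together with patterns $j(a)$ and matrices $M_{ab}$, such that
\[
C_aG_{j(a)}=0,\qquad C_aF=\sum_bM_{ab}C_b\quad\text{for all }a.
\]
Its \emph{comparison matrix} $N$ has $N_{ab}=\|M_{ab}\|$ for $a\ne b$, and $N_{aa}$ equal to the largest eigenvalue of $-\frac12(M_{aa}+M_{aa}^T)$.
\end{definition}

\begin{lemma}\label{lem:obs}
Every obstruction satisfies $\lambda^*\le s(N)$.
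\end{lemma}

\begin{proof}
The failure signal will cut off the largest group, using the multiplicative hysteresis familiar from supervisory control \cite{hespanha}. Let $\beta>s(N)$. By Lemma \ref{lem:pf} there are $w>0$ and $\theta>1$ with
\[
N_{aa}w_a+\theta\sum_{b\ne a}N_{ab}w_b\le\beta w_a\quad\text{for all }a.
\]
Put $\phi_a(x)=|C_ax|/w_a$ and $\phi=\max_a\phi_a$. While pattern $j(a)$ is active and $\phi(x_t)<\theta\phi_a(x_t)$, every input gives
\begin{equation}\label{eq:grow}
\frac{d}{dt}|C_ax_t|\ge-\sum_bN_{ab}|C_bx_t|\ge-\beta|C_ax_t| .
\end{equation}

Suppose that a policy achieves $|x_t|\le ce^{-\lambda t}|x_0|$ with $\lambda>\beta$. Take $x_0$ with $\phi(x_0)>0$ and set $t_0=0$. At time $t_i$, choose $a$ with $\phi_a(x_{t_i})=\phi(x_{t_i})$, and consider the signal that holds $j(a)$ from then on. Let $t_{i+1}>t_i$ be the first time at which $\phi=\theta\phi_a$ along the resulting trajectory. Changing the signal from $t_{i+1}$ onward does not alter the trajectory up to $t_{i+1}$, so the construction can be repeated. By \eqref{eq:grow} and induction,
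\[
e^{\beta t}\phi(x_t)\ge\theta^i\phi(x_0)\quad\text{for }t_i\le t<t_{i+1}.
\]
If some $t_{i+1}$ is infinite, this contradicts $\lambda>\beta$. Otherwise $e^{\beta t_i}|x_{t_i}|\to\infty$. Each $x_{t_i}$ is produced by a signal with at most $i$ jumps, so this contradicts $e^{\beta t}|x_t|\le c|x_0|$, even if the $t_i$ accumulate. Hence $\lambda^*\le\beta$.
\end{proof}

The bound is exact in the following basic case, to which any invertible $G$ reduces by a change of coordinates.

\begin{proposition}\label{prop:perron}
Let $n\ge2$, $G=I$, and let $\cL$ consist of the $n$ single failures. If $F$ is irreducible, then $\lambda^*=s(N)$, where $N_{aa}=-F_{aa}$ and $N_{ab}=|F_{ab}|$ for $a\ne b$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:obs} with $C_a=e_a^T$ gives $\lambda^*\le s(N)$. Let $w>0$ satisfy $Nw=s(N)w$, and let $K$ be the box $\{|y_a|\le w_a\ \forall a\}$. The set $\cZ$ is the union of the coordinate axes. The point with $y_a=w_a$ and $y_b=-\mathrm{sgn}(F_{ab})w_b$ for $b\ne a$ maximizes $e_a^Ty$ over $K$. It satisfies $e_a^TFy=-(Nw)_a=-s(N)y_a$. So $K$ is $s(N)$-admissible, and Theorem \ref{thm:exist} gives $\lambda^*\ge s(N)$.
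\end{proof}

Adding the pattern $L=I$ changes neither $\cZ$ nor, by Theorem \ref{thm:exist}, the margin. The formula thus holds for $\cL_1$ as well.

\section{Feasibility Verification}\label{sec:verify}

Theorem \ref{thm:exist} puts no bound on the degree of $V$. We now show how much of the margin is captured by degree two, and deduce a test for $\lambda^*=\infty$.

\subsection{Verification by Quadratic FT-CBFs}

Let $V(x)=x^TP^{-1}x$ and let the columns of $Z_j$ be a basis of $\ker G_j^T$. With $q=P^{-1}x$, condition \eqref{eq:blind} becomes the linear matrix inequality
\begin{equation}\label{eq:lmi}
P\succ0,\qquad Z_j^T(A_\lambda P+PA_\lambda^T)Z_j\prec0\quad\text{for all }j,
\end{equation}
where patterns with $\ker G_j^T=\{0\}$ impose no constraint. The feasible $\lambda$ form an open interval $(-\infty,\lambda_Q)$. Lyapunov's theorem and Theorem \ref{thm:exist} give $-s(F)\le\lambda_Q\le\lambda^*$.

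\begin{lemma}\label{lem:dual}
Inequality \eqref{eq:lmi} is infeasible if and only if there are $X_j\succeq0$ with $X_jG_j=0$ whose sum $X$ is nonzero and satisfies $A_\lambda^TX+XA_\lambda\succeq0$.
\end{lemma}

\begin{proof}
The tuples $\big(P,(-Z_j^T(A_\lambda P+PA_\lambda^T)Z_j)_j\big)$, with $P$ symmetric, form a subspace. By separation, it misses the open cone of positive definite tuples if and only if it is orthogonal to a nonzero positive semidefinite tuple $(Y_0,(Y_j)_j)$. Set $X_j=Z_jY_jZ_j^T$, which is the general positive semidefinite matrix with $X_jG_j=0$. Orthogonality then means $Y_0=A_\lambda^TX+XA_\lambda$, and the tuple is nonzero exactly when $X\ne0$.
\end{proof}

These multipliers appear to rule out only quadratic functions. The next theorem converts them into a failure signal that limits every policy.

\begin{theorem}\label{thm:gap}
Suppose $\lambda_Q<\infty$. Let $\mu_i$ range over the eigenvalues of $F$ with $\re\mu_i\ge-\lambda_Q$, counted with multiplicity, and set
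\[
\Sigma=\sum_i(\imag\mu_i)^2+2\Big(\sum_i(\re\mu_i+\lambda_Q)\Big)^2 .
\]
Then an obstruction exists, and
\begin{equation}\label{eq:gap}
\lambda_Q\le\lambda^*\le\lambda_Q+\sqrt{(1-1/m)\,\Sigma}.
\end{equation}
In particular, $\lambda^*\le(1+\sqrt2\,n)\lambda_Q$ if $F$ is nilpotent.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:lmi} is infeasible at $\lambda_Q$. Let $A=A_{\lambda_Q}$ and take $X_j$, $X$ from Lemma \ref{lem:dual}. If $Xv=0$, then $v^T(A^TX+XA)v=0$. By semidefiniteness $(A^TX+XA)v=0$, that is, $XAv=0$. So $\ker X$ is $A$-invariant. Write $X=T^TT$ with $T$ of full row rank. Then $TA=\bar AT$ for some $\bar A$, and
\[
S=\tfrac12(\bar A+\bar A^T)\succeq0 .
\]

The eigenvalues $z_i$ of $\bar A$ have nonnegative real part and are eigenvalues of $A$. They therefore form a sublist of the numbers $\mu_i+\lambda_Q$. Since $\|S\|_{\mathrm F}\le\tr S=\sum_i\re z_i$ and $-\tr\bar A^2\le\sum_i(\imag z_i)^2$, we get
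\begin{equation}\label{eq:frob}
\|\bar A\|_{\mathrm F}^2=2\|S\|_{\mathrm F}^2-\tr\bar A^2\le\Sigma .
\end{equation}

Put $C_j=X_j^{1/2}$, so that $C_jG_j=0$. As $\ker T\subseteq\ker C_j$, we can write $C_j=E_jT$, and $\sum_jX_j=X$ gives $\sum_jE_j^TE_j=I$. Hence $C_jA=E_j\bar AT=\sum_lE_j\bar AE_l^TC_l$. The $C_j$ thus form an obstruction with
\[
M_{jl}=E_j\bar AE_l^T\ \ (j\ne l),\qquad M_{jj}=E_j\bar AE_j^T-\lambda_QI .
\]
Because $S\succeq0$, we have $N_{jj}\le\lambda_Q$. Let $N_0$ be the off-diagonal part of $N$ and $\rho=s(N_0)$. Lemmas \ref{lem:pf} and \ref{lem:obs} give $\lambda^*\le\lambda_Q+\rho$. Furthermore,
\[
\|N_0\|_{\mathrm F}^2\le\sum_{j,l}\|E_j\bar AE_l^T\|_{\mathrm F}^2=\|\bar A\|_{\mathrm F}^2 .
\]
If $m=1$, then $\rho=0$. Otherwise the remaining $m-1$ eigenvalues of $N_0$ sum to $-\rho$, so the Cauchy--Schwarz and Schur inequalities give $\rho^2+\rho^2/(m-1)\le\|N_0\|_{\mathrm F}^2$. Together with \eqref{eq:frob}, this proves \eqref{eq:gap}. For nilpotent $F$ we have $\lambda_Q\ge0$ and $\Sigma=2n^2\lambda_Q^2$.
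\end{proof}

\begin{proposition}\label{prop:sharp}
The upper bound in \eqref{eq:gap} is attained, with $\lambda^*>\lambda_Q$, whenever $n\ge2$ is a power of two. For every $n\ge4$ there is a system with nilpotent $F$, $\lambda_Q\le1$ and $\lambda^*\ge1+n/4$.
\end{proposition}

\begin{proof}
In both examples $G=I$, the patterns are the $m=n$ single failures, and we use $X_j=e_je_j^T$ in Lemma \ref{lem:dual}.

Starting from the $1\times1$ zero matrix, iterate
\[
F\mapsto\begin{pmatrix}F&F+I\\F-I&-F\end{pmatrix}.
\]
This gives skew-symmetric matrices with off-diagonal entries $\pm1$ and $F^2=-(n-1)I$. Lemma \ref{lem:dual} and $s(F)=0$ give $\lambda_Q=0$, so $\Sigma=n(n-1)$. Proposition \ref{prop:perron} gives $\lambda^*=n-1$, which is the bound.

For the second example, let $J_{ab}=\mathrm{sgn}(a-b)$ and let $\mathbf 1$ be the all-ones vector. The matrix $Y=\mathbf 1\mathbf 1^T-I+J$ is strictly lower triangular of rank $n-1$. Let $U$ be orthogonal with first two columns $\mathbf 1/\sqrt n$ and $J\mathbf 1/|J\mathbf 1|$, and put
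\[
F=U^TYU=ne_1e_1^T-I+U^TJU .
\]
Then $F$ is nilpotent and $F+F^T+2I\succeq0$, so $\lambda_Q\le1$. The off-diagonal part of $F$ is skew-symmetric. If $F$ were reducible, a permutation would therefore split it into two nilpotent diagonal blocks, contradicting its rank. So Proposition \ref{prop:perron} applies. The leading $2\times2$ block of $N$ has diagonal $(1-n,1)$ and off-diagonal entries $|J\mathbf 1|/\sqrt n=\sqrt{(n^2-1)/3}$. By Lemma \ref{lem:pf},
\[
\lambda^*\ge1-\frac n2+\sqrt{\frac{n^2}4+\frac{n^2-1}3}\ge1+\frac n4\quad(n\ge4).\qedhere
\]
\end{proof}

\subsection{Verification by a Rank Test}

Define subspaces by
\begin{equation}\label{eq:rec}
\cR_0=\{0\},\qquad\cR_{i+1}=\bigcap_{j=1}^m\big(F\cR_i+\im G_j\big).
\end{equation}
By induction the sequence is increasing, so it is constant from $\cR=\cR_n$ onward. In particular $F\cR\subseteq\cR$. For one pattern, $\cR$ is the controllable subspace. Actuator redundancy runs that recursion separately for each pattern, while \eqref{eq:rec} intersects at every step.

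\begin{theorem}\label{thm:rank}
The following are equivalent.
\begin{enumerate}
\item $\cR=\R^n$.
\item There is a quadratic FT-CBF of every rate.
\item $\lambda^*=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that 2) fails. By Theorem \ref{thm:gap} there is an obstruction, and $\mathcal N=\bigcap_a\ker C_a$ is a proper $F$-invariant subspace. If $\cR_i\subseteq\mathcal N$, then
$\cR_{i+1}\subseteq F\cR_i+\im G_{j(a)}\subseteq\ker C_a$ for every $a$. Thus $\cR\subseteq\mathcal N$, and 1) fails. So 1) implies 2). By Theorem \ref{thm:exist}, 2) implies 3).

Finally, suppose $\cR\ne\R^n$. Choose $C_j$ with $\ker C_j=F\cR+\im G_j$. The common kernel of the $C_j$ is $\cR$. Each $C_jF$ vanishes on $\cR$, so its rows are combinations of the rows of $C_1,\dots,C_m$. This is an obstruction, and Lemma \ref{lem:obs} gives $\lambda^*<\infty$.
\end{proof}

\begin{corollary}\label{cor:generic}
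Let $\cL=\cL_r$ with $1\le r<p$, and suppose that any $\min(n,p)$ columns of $G$ are linearly independent. Then $\lambda^*=\infty$ if and only if $p\ge n+r$.
\end{corollary}

\begin{proof}
If $p\ge n+r$, then $\cR_1=\R^n$. Otherwise choose $p-r+1\le\min(n,p)$ columns. Omitting any one of them leaves the working set of a pattern. By independence, the spans of these sets intersect in $\{0\}$. So $\cR_1=\{0\}$, and hence $\cR=\{0\}$.
\end{proof}

For cyclic $F$, almost every $G$ with $p\ge r+1$ columns has $r$ actuator redundancy. If $p<n+r$, almost every such $G$ also has a finite margin. Replacing $F$ by $A_\lambda$ with $\lambda>\lambda^*$ preserves redundancy but, by \eqref{eq:shift}, makes the margin negative.

\section{Redundancy Under Actuator Tolerances}\label{sec:tol}

Fewer than $n+r$ actuators can pass the rank test only if they satisfy an exact linear dependence, as identical copies do. Manufacturing errors destroy such dependences. We now determine how much margin survives.

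Throughout this section $\cL=\cL_r$, $1\le r<p<n+r$ and $k=p-r$. A \emph{design} is a matrix $G^0\in\R^{n\times p}$ whose columns have norm at most one. Its tolerance set is
\[
\cB_\epsilon(G^0)=\{G:|g_i-g_i^0|\le\epsilon,\ i=1,\dots,p\}.
\]

\noindent\textbf{Problem Statement:} Given $F$, $p$ and $r$, find the order as $\epsilon\to0$ of the best guaranteed margin
\[
\Lambda(\epsilon)=\sup_{G^0}\ \inf_{G\in\cB_\epsilon(G^0)}\lambda^*(F,G).
\]
The design may depend on $\epsilon$, and the controller may depend on the true matrix $G$.

Let $\nu$ be the least integer such that $[B,FB,\dots,F^{\nu-1}B]$ has rank $n$ for some $B\in\R^{n\times k}$. We assume $\nu<\infty$, since otherwise no $G$ has $r$ actuator redundancy. Counting columns gives $\nu\ge\ell:=\lceil n/k\rceil\ge2$. If $(F,b)$ is controllable, the choice $B=[b,F^\ell b,\dots,F^{(k-1)\ell}b]$ shows that $\nu=\ell$.

The upper bound will use a basis of maximal volume, as in Auerbach's lemma, chosen among the chain bases of \cite{luenberger}. For $\Phi\in\R^{n\times n}$ and a tuple $\mathbf n=(n_1,\dots,n_p)$ of nonnegative integers with sum $n$, define
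\[
T_{\mathbf n}(G)=[g_1,\dots,\Phi^{n_1-1}g_1,\ \dots,\ g_p,\dots,\Phi^{n_p-1}g_p],
\]
where chains with $n_i=0$ are absent. If $(\Phi,G)$ is controllable, some $T_{\mathbf n}(G)$ is invertible: extend each chain in turn until its next vector depends on those already chosen.

\begin{lemma}\label{lem:chain}
Let $\|\Phi\|\le1$, and let $\Delta$ be the largest modulus of an $n\times n$ minor of $\mathcal K=[G,\Phi G,\dots,\Phi^{n-1}G]$.
\begin{enumerate}
\item If $T$ is invertible and consists of columns of $\mathcal K$, then all entries of $T^{-1}G$ and $T^{-1}\Phi T$ have modulus at most $2^n\Delta/|\det T|$.
\item $\max_{\mathbf n}|\det T_{\mathbf n}(G)|\ge\gamma\Delta$, where $\gamma>0$ depends only on $n$ and $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Cramer's rule, the entries of $T^{-1}\Phi^lg_i$ are bounded by $\Delta/|\det T|$ for $l<n$. The moduli of the coefficients of the characteristic polynomial of $\Phi$ sum to at most $2^n$. The Cayley--Hamilton theorem therefore covers $l=n$, which proves 1).

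For 2), assume $\Delta>0$ and choose $T$ with $|\det T|=\Delta$. By 1), the pair $(T^{-1}\Phi T,T^{-1}G)$ has entries bounded by $2^n$, and its controllability matrix has a minor of modulus at least one. The pairs with these two properties form a compact set, and all of them are controllable. On this set the continuous function $\max_{\mathbf n}|\det T_{\mathbf n}|$ has a positive minimum $\gamma$. Returning to the original coordinates multiplies the modulus of each minor by $\Delta$.
\end{proof}

\begin{theorem}\label{thm:tol}
Let $1\le r<p<n+r$ and $\nu<\infty$.
\begin{enumerate}
\item There are a design $G^0$ and a constant $c>0$ with the following property. For each small $\epsilon>0$, one quadratic FT-CBF and one linear passive feedback achieve the rate $c\,\epsilon^{-1/(\nu-1)}$ for all $G\in\cB_\epsilon(G^0)$.
\item For every design $G^0$, every $\epsilon\in(0,1]$ and every $\delta\in(0,1)$, the bound
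\[
\lambda^*(F,G)\le c_{n,p}\,\delta^{-n}\,\|F\|\,\epsilon^{-1/(\nu-1)}
\]
holds on all of $\cB_\epsilon(G^0)$ except for a fraction at most $\delta$ of its volume. The constant $c_{n,p}$ depends only on $n$ and $p$.
\end{enumerate}
Consequently $\Lambda(\epsilon)=\Theta(\epsilon^{-1/(\nu-1)})$ as $\epsilon\to0$, with $\nu=\lceil n/(p-r)\rceil$ if $F$ is cyclic.
\end{theorem}

\begin{proof}
\emph{Part 1).} Take $B$ as in the definition of $\nu$. Let $H\in\R^{k\times p}$ be a Vandermonde matrix with distinct nodes, and put $G^0=BH$, with $B$ scaled so that $G^0$ is a design. Let $G\in\cB_\epsilon(G^0)$ and let $q$ belong to the set $\cZ$ of $G$. Then $q$ annihilates $k$ columns of $G$, and $|q^Tg_i^0|\le\epsilon|q|$ for these columns. Any $k$ columns of $H$ are independent, so
\begin{equation}\label{eq:small}
|B^Tq|\le c_1\epsilon|q|,
\end{equation}
where $c_1>0$ depends only on $H$.

For $\lambda>\max(1,\|F\|)$ define
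\[
P=\int_0^\infty e^{-4\lambda t}e^{-Ft}BB^Te^{-F^Tt}\,dt,
\]
so that $A_\lambda P+PA_\lambda^T=BB^T-2\lambda P$. We bound $P$ from below as in the theory of fast controls \cite{seidman}. For any $q$,
\[
q^TPq\ge\frac{e^{-4}}{\lambda}\int_0^1\big|B^Te^{-F^Tt/\lambda}q\big|^2dt .
\]
By the choice of $B$, the Taylor polynomial of $B^Te^{-F^Tt/\lambda}q$ of degree $\nu-1$ in $t$ has a coefficient of norm at least a constant times $\lambda^{1-\nu}|q|$. By equivalence of norms, the same holds for its $L^2(0,1)$ norm. The remainder is $O(\lambda^{-\nu})|q|$. Hence $P\succeq c_2\lambda^{1-2\nu}I$ for some $c_2>0$ and all large $\lambda$.

With \eqref{eq:small}, every $q\in\cZ$ satisfies
\[
q^T(A_\lambda P+PA_\lambda^T)q\le\big(c_1^2\epsilon^2-2c_2\lambda^{2-2\nu}\big)|q|^2 .
\]
The factor in parentheses is negative for $\lambda=(\sqrt{c_2}/(c_1\epsilon))^{1/(\nu-1)}$, which is large when $\epsilon$ is small. So the same $P$ solves \eqref{eq:lmi} for every $G\in\cB_\epsilon(G^0)$.

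It remains to find one feedback for the whole tolerance set. Take $u=-\kappa(G^0)^Tq$ with $q=P^{-1}x$ and $\kappa>0$. For a pattern $L$, write $v=L(G^0)^Tq$ and $e=L(G-G^0)^Tq$. Then $|e|^2\le p\epsilon^2|q|^2$. Also $|v|^2\ge c_3|B^Tq|^2$, where $c_3>0$ depends only on $H$. We have
\[
2q^TGLu=-2\kappa(v+e)^Tv\le-\kappa|v|^2+\kappa|e|^2 .
\]
With $\kappa=1/c_3$ and $V=x^TP^{-1}x$, this gives
\[
\dot V+2\lambda V\le\big(p\epsilon^2/c_3-2c_2\lambda^{2-2\nu}\big)|q|^2 .
\]
We may enlarge $c_1$ in \eqref{eq:small} so that $c_1^2\ge p/c_3$. The right side is then negative for $x\ne0$ at the above value of $\lambda$.

\emph{Part 2).} Since $k<n$ and $\nu<\infty$, we have $F\ne0$. Write $\cB=\cB_\epsilon(G^0)$ and set
\[
\tau=(\epsilon/3)^{1/(\nu-1)}<1,\qquad\Phi=\tau F/\|F\| .
\]
Maximize the volume over both the chain lengths and the perturbation:
\[
D=\max_{\mathbf n}\ \max_{G\in\cB}|\det T_{\mathbf n}(G)| .
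\]
Because $\nu<\infty$, the matrices $G$ with $(\Phi,G)$ controllable are dense, so $D>0$. Fix a maximizer $(\mathbf n,G^*)$.

\emph{Step 1: at least $k+1$ entries of $\mathbf n$ are positive.} Suppose not. The columns of $T_{\mathbf n}(G^*)$ then form a basis generated by at most $k$ vectors, so some $n_i\ge\nu$. Since $p>k$, some $n_l=0$. The last vector of chain $i$, namely $v=\Phi^{n_i-1}g_i^*$, satisfies
\[
|v|\le\tau^{\nu-1}(1+\epsilon)\le2\epsilon/3 .
\]
Expanding the determinant along this column gives $D=|\xi^Tv|\le\frac23\epsilon|\xi|$, where $\xi\ne0$ is the vector of cofactors. The cofactors do not involve $g_l^*$. Replace $g_l^*$ by $g_l=g_l^0\pm\epsilon\xi/|\xi|$, with the sign chosen so that $|\xi^Tg_l|\ge\epsilon|\xi|$. Decrease $n_i$ by one and set $n_l=1$. The new input matrix lies in $\cB$, and the new determinant has modulus $|\xi^Tg_l|>D$. This contradicts maximality.

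\emph{Step 2: the drift is bounded in this basis for most $G$.} The function $\det T_{\mathbf n}(G)$ is a polynomial of degree $n$ in $np$ variables. Put $\eta=(\delta/(4np))^n$. By Lemma \ref{lem:bg}, the subset of $\cB$ on which its modulus is below $\eta D$ has relative volume at most $\delta$. Fix $G\in\cB$ outside this subset and write $T=T_{\mathbf n}(G)$. Part 2) of Lemma \ref{lem:chain} gives $\Delta\le D/\gamma$. By part 1) of that lemma, every entry of $M=T^{-1}FT$ has modulus at most $2^n\|F\|/(\gamma\eta\tau)$.

\emph{Step 3: the rows of $T^{-1}$ form an obstruction.} By Step 1, at least $k+1$ actuators are themselves columns of $T$. Each row $C_a$ of $T^{-1}$ annihilates all columns of $T$ but one, and hence annihilates $k$ actuators. Let $j(a)$ be the pattern in which the other $r$ actuators fail. Then $C_aG_{j(a)}=0$ and $C_aF=\sum_bM_{ab}C_b$. Lemma \ref{lem:obs} yields
\[
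\lambda^*(F,G)\le\frac{n2^n\|F\|}{\gamma\eta\tau}\le\frac{3n(8np)^n}{\gamma}\,\delta^{-n}\|F\|\,\epsilon^{-1/(\nu-1)} .
\]
This proves 2). The order of $\Lambda$ follows from 1) and from 2) with $\delta=1/2$.
\end{proof}

For example, take a cyclic plant with four states and one failure. The best guaranteed margin has order $\epsilon^{-1/3}$ with two actuators and order $\epsilon^{-1}$ with three or four. With five it is infinite for small $\epsilon$, by Corollary \ref{cor:generic}.

\section{Case Study}\label{sec:case}

\subsection{Unstable Oscillator}

Let $\omega>0$, $0<\vartheta<\pi$, $\cL=\cL_1$, and
\[
F=\begin{pmatrix}a&-\omega\\ \omega&a\end{pmatrix},\qquad
G=\begin{pmatrix}1&\cos\vartheta\\0&\sin\vartheta\end{pmatrix}.
\]
Either actuator alone controls the plant, so the system has actuator redundancy with $r=1$. We have
\[
G^{-1}FG=aI+\frac{\omega}{\sin\vartheta}\begin{pmatrix}-\cos\vartheta&-1\\1&\cos\vartheta\end{pmatrix},
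\]
and Proposition \ref{prop:perron} gives
\[
\lambda^*=\frac{\omega\sqrt{1+\cos^2\vartheta}}{\sin\vartheta}-a .
\]
Orthogonal actuators are the worst choice. They give $\lambda^*=\omega-a$, so for $a>\omega$ no controller keeps a bounded set with interior points invariant. Nearly parallel actuators give $\lambda^*\sim\sqrt2\,\omega/\vartheta$, in agreement with Theorem \ref{thm:tol} for $\nu=2$.

\subsection{Boeing 747 Lateral Dynamics}

The model in \cite{zlc} has four states and three nearly parallel rudder servos. The two patterns simulated there disable servo 1 or servo 2, so $g_3\in\cR_1$. With the matrices listed in \cite{zlc}, the determinant of $[g_3,Fg_3,F^2g_3,F^3g_3]$ has modulus about $0.064$. As $\cR$ is $F$-invariant, $\cR=\R^4$, and quadratic FT-CBFs of every rate exist.

The conclusion changes if servo 3 may also be the one that fails. The upper $3\times3$ minor of $G$ equals $-3.6\times10^{-6}$, so the servos are linearly independent. By Corollary \ref{cor:generic}, the margin under $\cL_1$ is finite.

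\section{Conclusion}\label{sec:concl}

For linear systems with unconstrained inputs, controllability under every failure pattern does not ensure that an FT-CBF of positive rate exists. Existence is governed by the safety margin, which is infinite exactly when the recursion \eqref{eq:rec} fills the state space. Otherwise it is bounded on both sides through a linear matrix inequality. With fewer than $n+r$ actuators, the best guaranteed margin follows an exact power law in the tolerance. We have not classified safety in the borderline case $\lambda^*=0$ or optimized the constants in Theorem \ref{thm:tol}. Input bounds, nonlinear dynamics and dwell-time constraints on the failures also remain open.

\begin{thebibliography}{99}
\bibitem{ames} A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{Proc. European Control Conf.}, 2019.
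\bibitem{zlc} H. Zhang, Z. Li, and A. Clark, ``Safe control for nonlinear systems under faults and attacks via control barrier functions,'' arXiv:2207.05146.
\bibitem{veillette} R. J. Veillette, ``Reliable linear-quadratic state-feedback control,'' \emph{Automatica}, vol. 31, 1995.
\bibitem{zhao} Q. Zhao and J. Jiang, ``Reliable state feedback control system design against actuator failures,'' \emph{Automatica}, vol. 34, 1998.
\bibitem{ballotta} L. Ballotta and G. Joseph, ``Minimal actuator selection for linear time invariant systems,'' arXiv:2601.08338.
\bibitem{bouvier} J.-B. Bouvier and M. Ornik, ``Resilience of linear systems to partial loss of control authority,'' arXiv:2209.08034.
\bibitem{mousavi} S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, ``Feasibility and explicit safety filters for control barrier functions in linear systems,'' arXiv:2604.04235.
\bibitem{desa} M. de Sa and A. D. Ames, ``Topological obstructions to the existence of control barrier functions,'' arXiv:2603.18422.
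\bibitem{bl95} F. Blanchini, ``Nonquadratic Lyapunov functions for robust control,'' \emph{Automatica}, vol. 31, 1995.
\bibitem{bm99} F. Blanchini and S. Miani, ``A new class of universal Lyapunov functions for the control of uncertain linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 44, 1999.
\bibitem{bl00} F. Blanchini, ``The gain scheduling and the robust state feedback stabilization problems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{memory} T. Alves Lima, M. Della Rossa, and A. Girard, ``Feedback stabilization of switched systems: Memory is not needed,'' arXiv:2605.19709.
\bibitem{hu} J. Hu, J. Shen, and D. Lee, ``Resilient stabilization of switched linear control systems against adversarial switching,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{bnt} V. D. Blondel, Y. Nesterov, and J. Theys, ``On the accuracy of the ellipsoid norm approximation of the joint spectral radius,'' \emph{Linear Algebra Appl.}, vol. 394, 2005.
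\bibitem{picchiotti} F. Picchiotti, T. Alves Lima, and A. Girard, ``Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems,'' arXiv:2604.26455.
\bibitem{haimovich} H. Haimovich and J. H. Braslavsky, ``Sufficient conditions for generic feedback stabilizability of switching systems via Lie-algebraic solvability,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{chitour} Y. Chitour and M. Sigalotti, ``On the stabilization of persistently excited linear systems,'' arXiv:0810.2122.
\bibitem{colonius} F. Colonius and G. Mazanti, ``Decay rates for stabilization of linear continuous-time systems with random switching,'' arXiv:1511.06461.
\bibitem{goreac} D. Goreac and M. Martinez, ``Algebraic invariance conditions in the study of approximate (null-)controllability of Markov switch processes,'' arXiv:1507.00554.
\bibitem{berman} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
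\bibitem{bg} Yu. A. Brudnyi and M. I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR-Izv.}, vol. 7, 1973.
\bibitem{boyd} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{hespanha} J. P. Hespanha, D. Liberzon, and A. S. Morse, ``Hysteresis-based switching algorithms for supervisory control of uncertain systems,'' \emph{Automatica}, vol. 39, 2003.
\bibitem{luenberger} D. G. Luenberger, ``Canonical forms for linear multivariable systems,'' \emph{IEEE Trans. Autom. Control}, vol. 12, 1967.
\bibitem{seidman} T. I. Seidman, ``How violent are fast controls?'' \emph{Math. Control Signals Systems}, vol. 1, 1988.
\end{thebibliography}
\end{document}
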